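\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\W}{\mathbb W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\Ou}{\Omega_u}
\newcommand{\Oo}{\Omega_{\mathrm{obs}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title[A Kolmogorov barrier in parabolic optimal control]{A Kolmogorov Barrier for Space-Time Reduced Bases in Parabolic Optimal Control with Distinct Control and Observation Domains}
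\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many space-time basis functions are needed to approximate a parametrized linear-quadratic parabolic tracking problem when the penalization parameter $\alpha$ is small. For a coercive operator depending affinely on one parameter, $O(\alpha^{-1/2})$ functions always reach a fixed accuracy, and $O(1)$ suffice if the control and observation domains coincide. Our main result is that the exponent $1/2$ is sharp for distributed control in three dimensions, for every pair of domains which are a positive distance apart or whose boundaries cross transversally. For each $\eta>0$ we construct a smooth anisotropic advection-diffusion equation, parametrized by the P\'eclet number, with the following property. For all small $\alpha$ and all horizons $T\ge\alpha^{-1/2-\eta}$, there is a forcing term for which a relative error of $50\%$ requires $\alpha^{-1/2+\eta}$ space-time functions. For smooth domains in general position this is one side of a geometric dichotomy: in all remaining configurations, and for all Lipschitz coefficients, a certified greedy algorithm stops after polylogarithmically many steps. For domains a positive distance apart, a purely spatial basis of polylogarithmic size still approximates our examples, so the two ways of treating time can differ exponentially.
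\end{abstract}

\maketitle

\section{Introduction}

Optimal control problems governed by parametrized partial differential equations often have to be solved for many values of a parameter $\mu\in\cP\subset\R^d$. Reduced basis (RB) methods make this affordable by seeking all the solutions in one space of small dimension, and certified versions exist for steady \cite{KTGV,Negri} and parabolic \cite{Dede,KG} constraints. Time can be treated in two ways \cite{Glas}. One may reduce in space only and keep the evolution, as in the POD-Greedy method \cite{HO}, or one may use whole trajectories as basis functions \cite{UP}.

Strazzullo, Ballarin and Rozza \cite{SBR} followed the second route. Assuming that the control domain $\Ou$ equals the observation domain $\Oo$, they certified the space-time optimality system in the same way as the steady one, and their greedy algorithm needed only a few tens of snapshots. They named the case $\Ou\ne\Oo$, controls with finitely many actuators, and the use of POD-Greedy as directions for further work.

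Each of these directions rests on the question of whether a small space-time reduced space exists at all. For a fixed penalization parameter $\alpha$, the optimal solution is analytic in $\mu$ \cite{Guth,KS}, so its Kolmogorov widths decay like $\exp(-cN^{1/d})$; see \cite{CD}. The rate $c$, however, depends on $\alpha$. The general stability constant of the optimality system is of order $\alpha^{-1/2}$, as shown by Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW}, and it only guarantees a dimension of order $\alpha^{-d/2}$. One might expect this to be an artifact of the norms, since better norms remove the dependence on $\alpha$ when the domains coincide \cite{GKVW} or the control acts everywhere \cite{BSZ,MNN}. Moreover, the familiar examples of slowly decaying widths come from transport and waves \cite{GU,OR}. For control of the heat equation, Kleikamp, Lazar and Mu\~noz \cite{KLM} recently proved a slow decay which is inherited from a family of moving targets.

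We show that optimization can itself create a barrier, with a zero target, a parameter-independent forcing term, and a state equation which is exponentially reducible. Our contributions are the following. They all concern coercive operators with Lipschitz coefficients that are affine in $\mu$, and Dirichlet conditions on a convex or $C^{1,1}$ domain.
\begin{itemize}
\item[$\circ$] \emph{A sharp barrier} (Theorem \ref{th:barrier}). In three dimensions, let $\Ou$ and $\Oo$ be \emph{bridged} (Definition \ref{def:geo}), for instance a positive distance apart or with crossing boundaries. For each $\eta>0$ there is a smooth one-parameter advection-diffusion equation such that, for small $\alpha$, for $T\ge\alpha^{-1/2-\eta}$, and for a forcing term depending on $\alpha$ and $T$, every space-time space with relative error $1/2$ has dimension at least $\alpha^{-1/2+\eta}$. The exponent $1/2$ cannot be increased.
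\item[$\circ$] \emph{A dichotomy} (Theorems \ref{th:upper} and \ref{th:dich}). If the domains coincide or are \emph{shielded}, for instance compactly nested, then a tolerance $\tau$ is reached with $O(\log^d(1/(\alpha\tau)))$ functions, for all data and all horizons, and a certified greedy algorithm finds such a space. A three-dimensional pair in general position is either bridged or shielded.
\item[$\circ$] \emph{An exponential gap between the two treatments of time} (Theorem \ref{th:space} and Remark \ref{rem:gap}). For domains a positive distance apart, the examples of Theorem \ref{th:barrier} admit spatial bases of polylogarithmic size. For such domains a long horizon is also necessary for the barrier.
\item[$\circ$] \emph{One actuator} (Theorem \ref{th:act}). For the heat equation with the diffusivity as parameter, in any dimension, there are smooth actuators and a forcing pulse for which the dimension needed is exactly of order $\alpha^{-1/2}$ once $T\ge C\alpha^{-1/2}$.
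\end{itemize}

The starting point is a classical fact about cheap control: as $\alpha\to0$, poles of the optimally controlled system approach the zeros of the transfer function \cite{KwS}. A zero on the imaginary axis which moves with $\mu$ then produces almost undamped oscillations with a parameter-dependent frequency. For distributed control, unique continuation stands in the way of exact zeros of this kind. The main step of the paper is the construction of approximate zeros of arbitrarily high precision for one fixed smooth operator.

The lower bounds are worst-case statements, and we make no claim about typical coefficients. We work with the undiscretized problem. The lower bounds pass to every accurate discretization (Remark \ref{rem:norms}).

Section \ref{sec:form} formulates the problem and the two geometric conditions. Section \ref{sec:stab} studies the optimality system for real and complex parameters. Section \ref{sec:rb} contains the upper bounds and Section \ref{sec:bar} the lower bounds. Section \ref{sec:concl} draws conclusions.

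\section{Problem Formulation}\label{sec:form}

Here we fix the control problem, the quantity to be estimated, and the geometric notions on which its size depends.

\subsection{Time dependent problem}

Let $\Omega\subset\R^n$ be a bounded connected open set which is convex or of class $C^{1,1}$. Put $Y=H^1_0(\Omega)$, with the full $H^1$ norm, and $H=L^2(\Omega)$. For $I=(0,T)$, put $\cQ=L^2(I;Y)$ and $\cH=L^2(I;H)$. Unlabelled norms and scalar products are those of $L^2$ type, in space or in space and time according to the argument. Spaces are complexified when needed.

Let $\cP\subset\R^d$ be a compact box and let $A(\mu):Y\to Y^*$ be the operator of the form
\[
a(v,z;\mu)=\int_\Omega \mathsf a\nabla v\cdot\nabla\bar z+(\mathsf b\cdot\nabla v)\bar z+\mathsf c\,v\bar z\;dx .
\]
We always assume that:
\begin{enumerate}
\item[(a)] the coefficients are real, independent of time and affine in $\mu$; $\mathsf a$ is symmetric, $\mathsf a$ and $\mathsf b$ are Lipschitz in $x$, and $\mathsf c$ is bounded;
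\item[(b)] $\re a(v,v;\mu)\ge\gamma\|v\|_Y^2$ for some $\gamma>0$ and all $v\in Y$, $\mu\in\cP$.
\end{enumerate}
Let $\Ou,\Oo\subset\Omega$ be nonempty open sets, and let $M$ be multiplication by the indicator function of $\Oo$. The control acts through an operator $B:U\to H$ with $\|B\|\le1$, where $U$ is a Hilbert space. Unless we say otherwise the control is \emph{distributed}: $U=L^2(\Ou)$ and $B$ is extension by zero.

Given $0<\alpha\le1$ and data $f,y_d\in\cH$ independent of $\mu$, we minimize
\[
\tfrac12\|M(y-y_d)\|^2+\tfrac\alpha2\|u\|^2
\quad\text{subject to}\quad
\partial_ty+A(\mu)y=Bu+f,\quad y(0)=0,
\]
over $u\in L^2(I;U)$. Write $L(\mu)=\partial_t+A(\mu)$, with zero initial value, and $L(\mu)^\top=-\partial_t+A(\mu)^\top$, with zero final value. The symbol $\top$ is the transpose without conjugation. It is the adjoint for real $\mu$, and it keeps the dependence affine for complex $\mu$.

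The adjoint state $p$ satisfies $\alpha u=B^*p$. Following \cite{GKVW} we use $q=p/\sqrt\alpha$. Then $\by(\mu)=(y,q)$ solves
\begin{equation}\label{eq:opt}
\cB(\mu)\by:=
\begin{pmatrix}L(\mu)y-\alpha^{-1/2}BB^*q\\ L(\mu)^\top q+\alpha^{-1/2}My\end{pmatrix}
=\begin{pmatrix}f\\ \alpha^{-1/2}My_d\end{pmatrix}=:\cF .
\end{equation}
Let $\X=\cQ\times\cQ$, and let $\W$ consist of the pairs in $\X$ with time derivative in $\X^*$ and $y(0)=q(T)=0$. Thus $\cB(\mu):\W\to\X^*$. We also use \eqref{eq:opt} on $I=\R$, without end conditions.

For $0<\tau\le1/2$, the \emph{reduced dimension} is
\[
N(\tau)=\min\big\{\dim X:\ X\subset\X\text{ a subspace},\ \dist_{\X}(\by(\mu),X)\le\tau\|\by(\mu)\|_\X\ \ \forall\mu\in\cP\big\}.
\]
No space-time RB method reaches the relative error $\tau$ with a smaller space, however the basis is chosen and whatever projection is used.

Constants $c,C>0$ may depend on the domains, the coefficients and $\cP$. They never depend on $\alpha$, $T$, $\tau$ or the data.

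\subsection{Control and observation domains}

\begin{definition}\label{def:geo}
The pair $(\Ou,\Oo)$ is \emph{bridged} if there is a continuous path $\Gamma:[-1,1]\to\Omega$ with
\[
\Gamma(-1)\in\Ou,\quad \Gamma(1)\in\Oo,\quad
\Gamma([-1,0])\cap\overline{\Oo}=\emptyset,\quad
\Gamma([0,1])\cap\overline{\Ou}=\emptyset .
\]
It is \emph{shielded} if $\Omega\setminus(\Ou\cap\Oo)=E_u\cup E_o$ for sets such that
\begin{equation}\label{eq:shield}
\dist(E_u,E_o)>0,\qquad \dist(E_o\setminus\Oo,\Ou)>0,\qquad \dist(E_u\setminus\Ou,\Oo)>0 .
\end{equation}
The distance to the empty set is $+\infty$.
\end{definition}

Domains a positive distance apart are bridged. To see this, take a path from $\Ou$ to $\Oo$, stop it when it first meets $\overline{\Oo}$, start it at its last earlier point in $\overline{\Ou}$, and add a short segment at each end. Domains whose boundaries cross transversally inside $\Omega$ are also bridged. In local coordinates with $\Ou=\{x_1>0\}$ and $\Oo=\{x_2>0\}$, take $\Gamma(s)=\delta(-1-2s,-1+2s,0,\dots,0)$ with $\delta$ small. This applies to a ball and any sufficiently small nonzero translate of it.

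If $\dist(\Ou,\Omega\setminus\Oo)>0$, the pair is shielded, with $E_u=\emptyset$. The same holds with the roles exchanged. Full observation and full control are particular cases.

\section{The Space-Time Optimality System}\label{sec:stab}

Upper bounds for $N(\tau)$ come from the size of the complex neighborhood of $\cP$ on which \eqref{eq:opt} remains stable. We first treat real parameters, where the order $\sqrt\alpha$ is due to \cite[Theorem 2.1]{GKVW}. Let $G(\mu)=ML(\mu)^{-1}B$ be the control-to-observation map.

\begin{lemma}[Well-posedness]\label{lem:real}
Let $I=(0,T)$ or $I=\R$, let $B$ be any operator with $\|B\|\le1$, and let $\mu\in\cP$. Then $\cB(\mu):\W\to\X^*$ is invertible and
\[
\|\cB(\mu)\bz\|_{\X^*}\ge\beta^{LB}\|\bz\|_\X,\qquad
\beta^{LB}=\frac{\gamma^2\sqrt\alpha}{1+\gamma\sqrt\alpha}.
\]
\end{lemma}

\begin{proof}
By (b), $L^{-1}$ and $L^{-\top}$ map $\cQ^*$ to $\cQ$ with norm at most $1/\gamma$. The equation $\cB(y,q)=r=(r_1,r_2)$ is equivalent to
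\begin{equation}\label{eq:recover}
y=L^{-1}(r_1+\alpha^{-1/2}Bv),\qquad q=L^{-\top}(r_2-\alpha^{-1/2}Mw),
\end{equation}
where $w=My$ and $v=B^*q$ solve
\begin{equation}\label{eq:red}
w-\alpha^{-1/2}Gv=ML^{-1}r_1,\qquad v+\alpha^{-1/2}G^\top w=B^*L^{-\top}r_2 .
\end{equation}
The operator in \eqref{eq:red} is the identity plus a bounded skew-adjoint operator. Hence there is a unique solution, and $\|(w,v)\|\le\gamma^{-1}\|r\|_{\X^*}$. Now use \eqref{eq:recover}.
\end{proof}

Let $\cP_\varrho$ be the union of the closed polydiscs of radius $\varrho$ centered in $\cP$. For $\omega\in\R$ put $\|v\|_\omega^2=\|v\|_Y^2+|\omega|\|v\|^2$. Our Fourier convention in time is $v(t)=(2\pi)^{-1/2}\int\hat v(\omega)e^{-i\omega t}d\omega$. The next lemma collects standard estimates.

\begin{lemma}\label{lem:std}
There is $\varrho_0>0$ such that the following statements hold for $\mu\in\cP_{\varrho_0}$, also with $A^\top,L^\top$ in place of $A,L$.
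\begin{enumerate}
\item[(i)] $|\langle(A-i\omega)v,v\rangle|\ge c\|v\|_\omega^2$ for $v\in Y$ and $\omega\in\R$.
\item[(ii)] $\|L^{-1}g\|_{L^2(I;H^2(\Omega))}\le C\|g\|$ for $g\in\cH$.
\item[(iii)] Let $\zeta$ be a real Lipschitz function on $\Omega$. If $\zeta(A-i\omega)v=0$, then $\|\zeta v\|_\omega\le C\|v\nabla\zeta\|$. If $\zeta Ly=0$, then $\|\zeta y\|_\cQ\le C\|y\nabla\zeta\|$. Here $C$ does not depend on $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $\varrho_0$, assumption (b) holds on $\cP_{\varrho_0}$ with $\gamma/2$. Taking real and imaginary parts gives (i).

By causality, $L^{-1}g$ is obtained by extending $g$ by zero, applying the Fourier multiplier $(A-i\omega)^{-1}$, and restricting to $I$. By (i), $A(A-i\omega)^{-1}$ is bounded on $H$ uniformly in $\omega$. For real $\mu$, (ii) follows from Plancherel's theorem and the elliptic estimate $\|v\|_{H^2}\le C\|Av\|$, $v\in Y$, which holds for Lipschitz coefficients on convex and on $C^{1,1}$ domains \cite[Chapters 2 and 3]{Grisvard}. The operator $A(\mu)-A(\mu_0)$ and its transpose map $H^2\cap Y$ to $H$ with norm at most $C|\mu-\mu_0|$. A Neumann series therefore extends (ii) to $\cP_{\varrho_0}$, after decreasing $\varrho_0$.

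Finally, the product rule gives
\[
|a(v,\zeta^2v;\mu)-a(\zeta v,\zeta v;\mu)|\le C\|v\nabla\zeta\|\big(\|\zeta v\|_Y+\|v\nabla\zeta\|\big).
\]
For the first claim in (iii), test with $\zeta^2v$ and use (i). For the second, test with $\zeta^2y$, take real parts, and use $\re\int_I\langle\partial_ty,\zeta^2y\rangle\,dt\ge0$. The transposed operators are treated in the same way.
\end{proof}

\begin{lemma}[Complex parameters]\label{lem:complex}
The operator $\cB(\mu)$ is invertible for $\mu\in\cP_\varrho$, with $\|\cB(\mu)^{-1}\|_{\X^*\to\X}\le K_0$, where one may take
\begin{enumerate}
\item[(i)] $\varrho=c\sqrt\alpha$ and $K_0=C\alpha^{-1/2}$, for any $B$;
\item[(ii)] $\varrho=c$ and $K_0=C$, if $\Ou=\Oo$;
\item[(iii)] $\varrho=c$ and $K_0=C\alpha^{-3/2}$, if $(\Ou,\Oo)$ is shielded.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference $\cB(\mu)-\cB(\mu')$ contains neither $\partial_t$ nor $\alpha$, so
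\begin{equation}\label{eq:lip}
\|\cB(\mu)-\cB(\mu')\|_{\X\to\X^*}\le C|\mu-\mu'| .
\end{equation}
Lemma \ref{lem:real} and a Neumann series give (i).

For (ii) we use the cancellation exploited in \cite{GKVW,SBR}. Since $BB^*=M$, the coupling terms in $\langle\cB(\mu)\bz,\bz\rangle$ have a purely imaginary sum. Thus $\re\langle\cB(\mu)\bz,\bz\rangle\ge\frac\gamma2\|\bz\|_\X^2$ on $\cP_{\varrho_0}$. By this bound and \eqref{eq:lip}, invertibility propagates from $\cP$ to $\cP_{\varrho_0}$ in steps of fixed length.

For (iii), let $\mu_0\in\cP$ and let $\mu$ lie in the polydisc of radius $\varrho\le\varrho_0$ about $\mu_0$. Write $G_0=G(\mu_0)$, $G=G(\mu)$ and $D=A(\mu)-A(\mu_0)$. We shall prove that
\begin{equation}\label{eq:factor}
G=R_1G_0R_2\qquad\text{with}\qquad\|R_1-\mathrm{Id}\|+\|R_2-\mathrm{Id}\|\le C\varrho .
\end{equation}
Given $u$ and $z$, put $y=L(\mu_0)^{-1}Bu$ and $q=L(\bar\mu)^{-\top}Mz$. Then $My=G_0u$, $B^*q=G^*z$ and $((G_0-G)u,z)=(Dy,q)$.

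By \eqref{eq:shield} there is a smooth $\zeta$ equal to $1$ near $E_o\setminus\Oo$ and to $0$ near $\Ou\cup E_u$. Its gradient vanishes on $\Omega\setminus\Oo$, so Lemma \ref{lem:std}(iii) gives $\|\zeta y\|\le C\|My\|$. The same argument applies to $q$ with the domains exchanged. Hence
\begin{equation}\label{eq:obs}
\|y\|_{L^2(I\times(\Omega\setminus E_u))}\le C\|G_0u\|,\qquad
\|q\|_{L^2(I\times(\Omega\setminus E_o))}\le C\|G^*z\| .
\end{equation}
Let $\chi$ be smooth, equal to $1$ near $E_o$ and to $0$ near $E_u$. Splitting $y=\chi y+(1-\chi)y$ gives $G_0-G=S_1+S_2$. By \eqref{eq:obs} and Lemma \ref{lem:std}(ii),
\begin{align*}
|(S_1u,z)|&=|(\chi y,D^*q)|\le C\varrho\,\|G_0u\|\,\|z\|,\\
|(S_2u,z)|&=|(D((1-\chi)y),q)|\le C\varrho\,\|u\|\,\|G^*z\| .
\end{align*}
As in Douglas's lemma \cite{Douglas}, the maps $G_0u\mapsto S_1u$ and $G^*z\mapsto S_2^*z$ extend to operators $Z_1$ and $Z_2^*$ of norm at most $C\varrho$. Then $G(\mathrm{Id}+Z_2)=(\mathrm{Id}-Z_1)G_0$, which gives \eqref{eq:factor} for small $\varrho$.

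Since $G_0^\top=G_0^*$, we have
\[
\alpha+G^\top G=R_2^\top\big(\alpha R_2^{-\top}R_2^{-1}+G_0^*R_1^\top R_1G_0\big)R_2 .
\]
For a small $\varrho$, independent of $\alpha$ and $T$, the middle factor has real part at least $\alpha/2$. Thus $\|(\mathrm{Id}+\alpha^{-1}G^\top G)^{-1}\|\le C$. Eliminating $w$ from \eqref{eq:red} gives a unique solution, with $\|v\|\le C\alpha^{-1/2}\|r\|_{\X^*}$ and $\|w\|\le C\alpha^{-1}\|r\|_{\X^*}$. We conclude by \eqref{eq:recover}.
\end{proof}

\section{RB for Parabolic Optimal Control: Upper Bounds}\label{sec:rb}

We now convert stability into bounds on the dimension, first for space-time bases and then for spatial bases. Throughout, $\Lambda=\log(1/(\alpha\tau))$.

\subsection{Space-time bases and the greedy algorithm}

We use the following consequence of Cauchy's estimates. A holomorphic function bounded by $1$ on a polydisc is approximated within $C2^{-\ell}$, on the concentric polydisc of half the radii, by its Taylor polynomial of degree less than $\ell$ in each variable.

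\begin{theorem}\label{th:upper}
For all $T>0$, $0<\alpha\le1$, $0<\tau\le1/2$ and all data,
\begin{enumerate}
\item[(i)] $N(\tau)\le C\alpha^{-d/2}\log^d(1/\tau)$, for any $B$;
\item[(ii)] $N(\tau)\le C\log^d(1/\tau)$, if $\Ou=\Oo$;
\item[(iii)] $N(\tau)\le C\Lambda^d$, if $(\Ou,\Oo)$ is shielded.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\varrho$ and $K_0$ from Lemma \ref{lem:complex}. The map $\by(\mu)=\cB(\mu)^{-1}\cF$ is holomorphic on each polydisc of radius $\varrho$ centered in $\cP$, and
\[
\by(\mu)=\by(\mu')-\cB(\mu)^{-1}\big(\cB(\mu)-\cB(\mu')\big)\by(\mu').
\]
By \eqref{eq:lip}, the supremum of $\|\by\|_\X$ on such a polydisc is at most $1+CK_0\varrho$ times its infimum. Cover $\cP$ by $C\varrho^{-d}$ polydiscs of radius $\varrho/2$, and take the span of the Taylor coefficients with $\ell\le C\log((2+K_0\varrho)/\tau)$.
\end{proof}

The proof of (ii), with $B$ and $M$ replaced by zero, gives the same bound for the uncontrolled state equation.

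The bound (iii) is reached by a certified algorithm. Given a subspace $X_N\subset\W$, let $\by_N(\mu)\in X_N$ minimize the residual, and put
\[
\Delta_N(\mu)=\|\cF-\cB(\mu)\by_N(\mu)\|_{\X^*}/\beta^{LB}.
\]
By Lemma \ref{lem:real}, $\|\by(\mu)-\by_N(\mu)\|_\X\le\Delta_N(\mu)$. Starting from $X_0=\{0\}$, the greedy algorithm adds the snapshot $\by(\mu)$ at a maximizer of $\Delta_N$ over $\cP$.

\begin{corollary}\label{cor:greedy}
If the domains coincide or are shielded, then $\max_\cP\Delta_N\le\tau\Delta_0$ after at most $C\Lambda^d$ steps.
\end{corollary}

\begin{proof}
Fix $\mu_0\in\cP$ and give $\W$ the Hilbert norm $\|\cB(\mu_0)\cdot\|_{\X^*}$. By Lemma \ref{lem:real} and \eqref{eq:lip}, replacing $\mu_0$ by another point of $\cP$ changes this norm by a factor at most $C\alpha^{-1/2}$. So each chosen snapshot has distance from $X_N$ at least $\gamma_w=c\alpha$ times the largest such distance $\sigma_N$.

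For such a weak greedy algorithm on a compact subset of the unit ball, \cite[Corollary 3.3]{DPW} gives $\sigma_{2N}\le\sqrt2\gamma_w^{-1}\sqrt{d_N}$, where $d_N$ is the Kolmogorov width. By Lemma \ref{lem:complex} and \eqref{eq:lip}, $\|\by(\mu)\|_\W\le C\alpha^{-3/2}\|\cF\|_{\X^*}$ on $\cP_c$. After dividing by this bound, Taylor approximation gives $d_N\le C\exp(-cN^{1/d})$. Altogether, $\max_\cP\Delta_{2N}\le C\alpha^{-3}\exp(-cN^{1/d})\Delta_0$.
\end{proof}

\subsection{Spatial bases for separated domains}

The next proof adapts the iteration of local energy estimates by which Bebendorf and Hackbusch \cite{BH} showed that off-diagonal blocks of elliptic Green's operators have low numerical rank.

\begin{theorem}\label{th:space}
Let $\dist(\Ou,\Oo)>0$, and put $\mathcal D=\|f\|+\|y_d\|$ and $p_0=3d+n+6$.
\begin{enumerate}
\item[(i)] Suppose that $f$ and $My_d$ take values in a subspace $F\subset H$ of dimension $m_0\ge1$. Then there is a subspace $Y_S\subset Y$, independent of $T$, with $\dim Y_S\le Cm_0\Lambda^{p_0}$ and
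\[
\dist_\X\big(\by(\mu),L^2(I;Y_S)\times L^2(I;Y_S)\big)\le\tau\mathcal D\qquad\forall\mu\in\cP .
\]
\item[(ii)] For arbitrary data there is a subspace $X\subset\X$ with $\dim X\le C(1+T)\Lambda^{p_0}$ and $\dist_\X(\by(\mu),X)\le\tau\mathcal D$ for all $\mu\in\cP$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell\ge1$ be an integer and $\delta=2^{-\ell}$.

\emph{Step 1: the resolvent.} Put $R(\omega,\mu)=(A(\mu)-i\omega)^{-1}$. By Lemma \ref{lem:std}(i), $\|R\|_{H\to Y}\le C(1+|\omega|)^{-1/2}$. That lemma, and hence this bound, survives complex perturbations of $\omega$ of size $c(1+|\omega|)$. For $|\omega|>\delta^{-2}$ we approximate $R$ by zero. We cover the remaining real pairs $(\omega,\mu)$ by $C\ell$ polydiscs and use Taylor polynomials. We do the same for $R^*$, and split all coefficients into real and imaginary parts.

This gives real operators $T_1,\dots,T_J:H\to Y$, with $J\le C\ell^{d+2}$, whose complex span contains every $R(\omega,\mu)$ and $R(\omega,\mu)^*$ up to an error $C\delta$. For a subspace $F'\subset H$ write $\mathcal TF'=\sum_jT_jF'$. By Plancherel's theorem,
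\begin{equation}\label{eq:prop}
\dist_\cQ\big(L^{-1}g,L^2(I;\mathcal TF')\big)\le C\dist_\cH\big(g,L^2(I;F')\big)+C\delta\|g\|,
\end{equation}
and likewise for $L^{-\top}$.

\emph{Step 2: the control.} Extend functions by zero outside $\Omega$. Let $\Pi$ be the $L^2$ projection onto piecewise constants on a grid of cubes of side $h=c_1/\ell$. Let $U_1\subset U$ be the orthogonal complement of $\bigcap_j\ker(\Pi T_jB)$, so that $\dim U_1\le CJ\ell^n$. We claim that, for suitable $c_1$ and $C_1$,
\begin{equation}\label{eq:small}
\|MR(\omega,\mu)Bu\|\le C\delta\|u\|\qquad\text{if }u\perp U_1\text{ or }|\omega|\ge C_1\ell^2 .
\end{equation}
Let $v=RBu$, fix $0<d_0<\dist(\Ou,\Oo)$, and put $D_j=\{x\in\R^n:\dist(x,\Ou)>jd_0/\ell\}$. Take $\zeta$ equal to $0$ outside $D_j$ and to $1$ on $D_{j+1/2}$, with $|\nabla\zeta|\le C\ell$. Lemma \ref{lem:std}(iii) gives $\|\zeta v\|_\omega\le C\ell\|v\|_{L^2(D_j)}$. In both cases of \eqref{eq:small} it follows that
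\[
\|v\|_{L^2(D_{j+1})}\le\tfrac12\|v\|_{L^2(D_j)}+C\delta\|u\| .
\]
For $|\omega|\ge C_1\ell^2$ this is immediate. For $u\perp U_1$ we have $\|\Pi v\|\le C\delta\|u\|$, and we apply Poincar\'e's inequality on the cubes meeting $D_{j+1}$, which lie in $D_{j+1/2}$. Since $\Oo\subset D_\ell$, iterating $\ell$ times proves \eqref{eq:small}.

The optimal control is $u=\alpha^{-1}G^*M(y_d-y)$, and comparison with the zero control gives $\|M(y_d-y)\|\le C\mathcal D$. By the adjoint form of \eqref{eq:small}, $u$ is within $C\delta\mathcal D/\alpha$ of the restriction to $I$ of a function $\tilde u\in L^2(\R;U_1)$. This function has norm at most $C\mathcal D/\alpha$ and Fourier support in $|\omega|\le C_1\ell^2$.

\emph{Step 3: the spaces.} For (i), put $Y_1=\mathcal T(BU_1+F)$ and $Y_S=Y_1+\mathcal T(MY_1+F)$. Apply \eqref{eq:prop} to
\begin{equation}\label{eq:yq}
y=L(\mu)^{-1}(Bu+f),\qquad q=\alpha^{-1/2}L(\mu)^{-\top}M(y_d-y).
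\end{equation}
The error is at most $C\delta\alpha^{-3/2}\mathcal D$, and $\dim Y_S\le Cm_0J^3\ell^n$.

For (ii), approximate $\tilde u$ by piecewise polynomials of degree less than $\ell$ on intervals of length $h_t=1/(2C_1\ell^2)$. The error is at most $h_t^\ell\|\partial_t^\ell\tilde u\|\le\delta\|\tilde u\|$. So the controls are approximated in a space of dimension $C(1+T)\ell^3\dim U_1$. The linear map $(u,f,y_d)\mapsto(y,q)$ in \eqref{eq:yq} is holomorphic on $\cP_{\varrho_0}$ with norm at most $C\alpha^{-1/2}$. Replacing it by Taylor polynomials multiplies the dimension by $C\ell^d$, and the total error is again at most $C\delta\alpha^{-3/2}\mathcal D$.

In both cases it suffices to take $\ell\le C\Lambda$.
\end{proof}

\begin{remark}[Steady case]\label{rem:steady}
The same proof at the single frequency $\omega=0$, with $F$ spanned by $f$ and $My_d$, shows that the steady problem with separated domains is approximated within $\tau\mathcal D$ in dimension $C\Lambda^{p_0}$.
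\end{remark}

\section{The Kolmogorov Barrier}\label{sec:bar}

In this section $d=1$ and $\cP=[1,2]$, except in Theorem \ref{th:dich}(i). We first show that an approximate transmission zero which moves with $\mu$ forces a large reduced dimension. We then construct such zeros for distributed control and for a single actuator.

\subsection{Moving zeros}

Fix a Schwartz function $g$ with $\hat g\in C_c^\infty(0,1)$, $0\le\hat g\le1$, and $\hat g=1$ on $[\frac14,\frac34]$.

\begin{lemma}\label{lem:zero}
Let $B$ be any operator with $\|B\|\le1$, and let $K,\lambda\ge1$ and $0<\kappa\le1$. Suppose that there are complex functions $\varphi,\psi\in Y$ with
\[
\|\varphi\|,\|\psi\|\le K,\qquad\|M\varphi\|,\|B^*\psi\|\le K\sqrt\alpha,\qquad|(\varphi,\psi)|\ge\kappa .
\]
Suppose also that for each $\mu\in[1,2]$,
\[
(A(\mu)-i\lambda\mu)\varphi=Bh+e,\qquad(A(\mu)^*+i\lambda\mu)\psi=Mh'+e',
\]
where $\|h\|,\|h'\|\le K$ and $\|e\|,\|e'\|\le K\sqrt\alpha$. Take the data
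\begin{equation}\label{eq:pulse}
y_d=0,\qquad f(t)=2\re\big(e^{-i\lambda(t-T/2)}g(t-T/2)\,\varphi\big).
\end{equation}
Then $N(1/2)\ge c\kappa^3\alpha^{-1/2}$ whenever $T\ge C\kappa^{-3/2}\alpha^{-1/2}$. The constants depend only on $K$ and $\gamma$.
\end{lemma}

\begin{proof}
Put $S=\kappa^3\alpha^{-1/2}$. Since $f\ne0$ we have $N(1/2)\ge1$, so we may assume that $S$ exceeds any given constant. Translate time so that $I=(-T/2,T/2)$. We only use parameters with $\lambda\mu\in\lambda+[\frac38,\frac58]$, all of which lie in $[1,2]$.

\emph{Step 1: one frequency.} Let $\by^\infty=(y^\infty,q^\infty)$ solve \eqref{eq:opt} on $\R$. It is real, so it suffices to describe its Fourier transform for $\omega>0$. There it equals $\hat g(\omega-\lambda)(y_\omega,q_\omega)$, where, with $L_\omega=A(\mu)-i\omega$,
\[
L_\omega y_\omega=Bu_\omega+\varphi,\qquad L_\omega^*q_\omega=-\alpha^{-1/2}My_\omega,\qquad u_\omega=\alpha^{-1/2}B^*q_\omega .
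\]
These are the optimality conditions for minimizing $\mathcal E^2=\|My_\omega\|^2+\alpha\|u_\omega\|^2$ subject to the first equation. Put $\nu=\lambda\mu-\omega$. We have $|\nu|\le1$ on the support of $\hat g(\cdot-\lambda)$, and $\hat g(\omega-\lambda)=1$ for $|\nu|\le1/8$.

The zero control gives $\mathcal E\le C$. Since $L_\omega\varphi=i\nu\varphi+Bh+e$, the control $h/(i\nu)$ produces the state $(\varphi-L_\omega^{-1}e)/(i\nu)$. Hence
\begin{equation}\label{eq:up}
\mathcal E\le\frac{C\sqrt\alpha}{|\nu|+\sqrt\alpha},\qquad
\|y_\omega\|_Y+\|q_\omega\|_Y\le C(1+\alpha^{-1/2}\mathcal E)\le\frac C{|\nu|+\sqrt\alpha}.
\end{equation}
Testing the state equation with $\psi$ gives
\[
(\varphi,\psi)=i\nu(y_\omega,\psi)+(My_\omega,h')+(y_\omega,e')-(u_\omega,B^*\psi),
\]
so $\kappa\le K(|\nu|+\sqrt\alpha)\|y_\omega\|+2K\mathcal E$. Let $\delta=C_1\sqrt\alpha/\kappa$ with $C_1\ge1$ large. For $\delta\le|\nu|\le1$, \eqref{eq:up} gives $2K\mathcal E\le\kappa/2$, and therefore
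\begin{equation}\label{eq:low}
\|y_\omega\|\ge\frac\kappa{4K|\nu|}.
\end{equation}

\emph{Step 2: concentration in frequency.} Since $S$ is large, $2\delta\le1/8$. Integrating the squares of \eqref{eq:low} over $\delta\le\nu\le2\delta$, and of \eqref{eq:up} over $|\nu|\le1$, gives
\begin{equation}\label{eq:mass}
\|y^\infty\|^2\ge cS,\qquad\|\by^\infty\|_\X^2\le C\alpha^{-1/2}.
\end{equation}
Let $\bz(\mu)$ be the part of $\by^\infty$ with frequencies $\big||\omega|-\lambda\mu\big|<\delta_1$. By \eqref{eq:up}, $\|\by^\infty-\bz\|_\X^2\le C/\delta_1$. Taking $\delta_1=C_2/S$ with $C_2$ large, we obtain
\begin{equation}\label{eq:tail}
\|\by^\infty-\bz\|_\X\le\tfrac1{100}\|y^\infty\| .
\end{equation}

\emph{Step 3: the finite horizon.} Let $\chi(t)\in[0,1]$ equal $1$ for $|t|\le T/4$ and $0$ outside $I$, with $|\chi'|\le4/T$. Both $\by-\chi\by^\infty$ on $I$ and $(1-\chi)\by^\infty$ on $\R$ solve \eqref{eq:opt} with right-hand side
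\[
(1-\chi)\cF-\chi'\,(y^\infty,-q^\infty).
\]
By the decay of $g$ and \eqref{eq:mass}, its norm is at most $C\alpha^{-1/4}/T$. Extend $\by$ by zero to $\R$. Lemma \ref{lem:real} and \eqref{eq:mass} give
\begin{equation}\label{eq:hor}
\|\by-\by^\infty\|_\X\le C\alpha^{-3/4}/T\le\tfrac1{100}\|y^\infty\|,
\end{equation}
provided that $T\ge C\kappa^{-3/2}\alpha^{-1/2}$.

\emph{Step 4: counting.} We finish by the orthogonality argument used for transport in \cite{GU,OR}. Choose $J\ge1/(8\delta_1)$ parameters $\mu_j$ in our range such that the numbers $\lambda\mu_j$ are at least $2\delta_1$ apart. The vectors $\bz_j=\bz(\mu_j)$ have disjoint spectra and so are orthogonal. By \eqref{eq:tail} and \eqref{eq:hor}, $\|\by(\mu_j)-\bz_j\|_\X\le0.1\|\bz_j\|_\X$.

If a subspace $X$ approximates every $\by(\mu_j)$ with relative error $1/2$, then $\dist_\X(\bz_j,X)\le0.65\|\bz_j\|_\X$. Writing $\Pi_X$ for the orthogonal projection onto $X$, we conclude that
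\[
\dim X\ge\sum_{j=1}^J\frac{\|\Pi_X\bz_j\|_\X^2}{\|\bz_j\|_\X^2}\ge\frac J2\ge\frac S{16C_2}.\qedhere
\]
\end{proof}

\begin{remark}[Other error measures]\label{rem:norms}
The right-hand sides of \eqref{eq:tail} and \eqref{eq:hor} involve only the $L^2$ norm of the state. So Step 4 applies equally to the relative error of the state alone, in $\cH$ or in $\cQ$, and to that of the unscaled pair $(y,p)$ used in \cite{SBR}. For large $S$ it also applies to the absolute tolerance $\frac12\|f\|$, because then $\|\by(\mu_j)\|_\X\ge\|f\|$. Finally, suppose that a discretization has relative error at most $1/10$ in $\X$. By the triangle inequality, the same lower bound holds for approximating the discrete solutions with relative error $1/3$.
\end{remark}

\subsection{Distributed control}

We need an approximate solution which starts in $\Ou$ and is tiny in $\Oo$, and another which does the opposite, such that the two have a much larger scalar product. Both will live in a thin hollow tube along the bridge, with axial coordinate $s$, radial coordinate $r$ and angle $\theta$.

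The diffusion is chosen so that $e^{ik(\theta+r)}$ is damped slowly for $s<0$ and quickly for $s>0$, while the reverse holds for $e^{ik(\theta-r)}$. Exchanging the decay rates of two modes by anisotropy is an idea from the counterexamples to unique continuation of Pli\'s and Miller \cite{Miller,Plis}. A nonconstant Jacobian $\rho$ makes the modes overlap in $L^2(\Omega)$ without coupling them in the diffusion equation. This uses the invariance of that equation under changes of variables, known from inverse problems \cite{KV}. A rotation of the tube then gives both modes the frequency $k\mu$.

We start in the $(s,r)$ plane. Fix $0<\eps\le1/100$, on which constants may now depend. Let $m$ be a smooth odd function with $|m|\le1$ and $m(s)=1$ for $s\le-\eps$. For integers $k\ge1/\eps$, put
\[
\nabla_k=(\partial_s,\ \partial_r-ikm(s)),\qquad P_k=-\nabla_k\cdot\nabla_k+\eps^2k^2 .
\]
The operator $P_k$ is self-adjoint on $L^2(\R^2)$, with $P_k\ge1$. It commutes with the reflection $\check v(s,r)=v(-s,-r)$. Define
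\[
w_k(s,r)=\mathbf 1_{[-3,-2]}(s)\,e^{ikr-kr^2/2},\qquad v_k=P_k^{-1}w_k,\qquad\rho(r)=\frac1{\eps^2+r^2}.
\]
Then $\|v_k\|\le\|w_k\|\le1$. Let $\mathbb D$ be the disc of radius $R_0=4+2/\eps$ about the origin.

\begin{lemma}\label{lem:plane}
We have
\begin{enumerate}
\item[(i)] $\|v_k\|_{L^2(\{s\ge1\})}\le2e^{-k/2}$;
\item[(ii)] $\|v_k\|_{L^2(\R^2\setminus\mathbb D)}+\|\nabla_kv_k\|_{L^2(\R^2\setminus\mathbb D)}\le Ce^{-k}$;
\item[(iii)] $\int_{\R^2}\rho\,v_k\,\overline{\check v_k}\,ds\,dr\ge c\,e^{-25\eps k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fourier transformation in $r$ gives
\[
v_k(s,r)=\frac1{\sqrt{2\pi}}\int e^{i\xi r}g_k(\xi)V_\xi(s)\,d\xi,\qquad g_k(\xi)=k^{-1/2}e^{-(\xi-k)^2/(2k)},
\]
where $V_\xi\in H^2(\R)$ solves
\[
-V_\xi''+W_\xi V_\xi=\mathbf 1_{[-3,-2]},\qquad W_\xi(s)=(\xi-km(s))^2+\eps^2k^2\ge1 .
\]
We have $\|V_\xi\|\le1$, and $0<V_\xi\le1$ by the maximum principle.

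(i) For $\xi\ge0$, the potential on $s\ge\eps$ is a constant at least $k^2$. So $V_\xi(s)\le e^{-k(s-\eps)}$ there, and $\|V_\xi\|_{L^2(1,\infty)}^2\le e^{-k}$. Moreover $\int g_k^2\le1$ and $\int_{\xi<0}g_k^2\le e^{-k}$. Plancherel's theorem gives (i).

(ii) We use an Agmon estimate with the weight
\[
\Phi=\min\Big\{k,\ \tfrac{\eps k}2\big(\sqrt{s^2+r^2}-4\big)_+\Big\}.
\]
On the support of $w_k$ we have $\Phi\le kr^2/4$, so $\|e^\Phi w_k\|\le1$. Testing the equation with $e^{2\Phi}v_k$ and taking real parts gives
\[
\|\nabla_k(e^\Phi v_k)\|^2+\int(\eps^2k^2-|\nabla\Phi|^2)|e^\Phi v_k|^2\le\|e^\Phi v_k\| .
\]
Since $\eps^2k^2-|\nabla\Phi|^2\ge3/4$, and $\Phi=k$ outside $\mathbb D$, (ii) follows.

(iii) We have $\int\rho(r)e^{i\xi r}dr=\pi\eps^{-1}e^{-\eps|\xi|}$. Hence the integral in (iii) equals
\begin{equation}\label{eq:pos}
\frac1{2\eps}\iiint e^{-\eps|\xi+\xi'|}g_k(\xi)g_k(\xi')V_\xi(s)V_{\xi'}(-s)\,d\xi\,d\xi'\,ds,
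\end{equation}
whose integrand is positive. It suffices to bound $V=V_\xi$ from below for $|\xi-k|\le1$ and $|s|\le\eps$.

For such $\xi$ we have $W_\xi\le16k^2$. Comparison with the constant potential $16k^2$ gives $V(-2)\ge1/(64k^2)$. On $[-2,\infty)$ the function $z=-V'/V$ solves $z'=z^2-W_\xi$, and it equals $\sqrt{W_\xi}\le4k$ for $s\ge\eps$. If $z$ exceeded $4k$ at some point, it would increase from then on. Thus $z\le4k$ on $[-2,\infty)$, and
\[
V(s)\ge e^{-8\eps k}V(-\eps)\qquad\text{for }|s|\le\eps .
\]
On $[-2,-\eps]$ the potential is a constant $b^2$, with $1\le b\le\sqrt2\,\eps k$. Therefore
\[
V(-2)=V(-\eps)\Big(\cosh\big(b(2-\eps)\big)+\frac{z(-\eps)}b\sinh\big(b(2-\eps)\big)\Big)\le5k\,e^{3\eps k}\,V(-\eps).
\]
It follows that $V(s)\ge ck^{-3}e^{-11\eps k}$ for $|s|\le\eps$. Restricting \eqref{eq:pos} to $|\xi-k|\le1$, $|\xi'-k|\le1$ and $|s|\le\eps$ gives the lower bound $ck^{-7}e^{-24\eps k}$, which implies (iii).
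\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:barrier}
Let $n=3$, let $(\Ou,\Oo)$ be bridged, and let $0<\eta<1/2$. There are a symmetric positive definite $\mathsf a\in C^\infty(\overline\Omega;\R^{3\times3})$, a divergence-free $\mathsf b\in C_c^\infty(\Omega;\R^3)$ and $\alpha_0>0$ such that the following holds for
\[
A(\mu)=-\nabla\cdot(\mathsf a\nabla)+\mu\,\mathsf b\cdot\nabla,\qquad\mu\in[1,2].
\]
For every $\alpha\le\alpha_0$ and every $T\ge\alpha^{-1/2-\eta}$ there is a forcing term $f$, independent of $\mu$ and with values in a two-dimensional subspace of $H$, such that with $y_d=0$
\[
N(1/2)\ge\alpha^{-1/2+\eta}.
\]
\end{theorem}

\begin{proof}
Take $\eps=\eta/100$ and $R=R_0+2$.

\emph{Step 1: coordinates.} Reparametrize the bridge on $[-R,R]$ so that it rests at its initial point on $[-R,-2]$, at its middle point on $[-1,1]$, and at its final point on $[2,R]$. Then
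\begin{equation}\label{eq:tube}
\begin{aligned}
&\Gamma([-3,-2])\subset\Ou, &&\Gamma([-R,1])\cap\overline{\Oo}=\emptyset,\\
&\Gamma([2,3])\subset\Oo, &&\Gamma([-1,R])\cap\overline{\Ou}=\emptyset .
\end{aligned}
\end{equation}
These conditions survive uniformly small perturbations. Since $n=3$, we may therefore assume that $\Gamma$ is a smooth embedding.

Extend it to a smooth embedding $\Psi(s,z_1,z_2)$ of $[-R,R]$ times a small disc into $\Omega$, so thin that \eqref{eq:tube} holds for the whole cross-sections. Replacing the coordinate $z_1$ by $\int_0^{z_1}|\det D\Psi(s,z,z_2)|\,dz$ and shrinking the disc, we may assume that $\Psi$ preserves volume. For small $c_0>0$, define
\[
\Theta(s,r,\theta)=\Psi(s,\tilde r\cos\theta,\tilde r\sin\theta),\qquad\tilde r^{\,2}=2c_0\int_{-\infty}^r\rho .
\]
This embeds $(-R,R)^2\times(\R/2\pi\mathbb Z)$ onto an open set $\mathcal O\subset\Omega$, on which $dx=c_0\rho(r)\,ds\,dr\,d\theta$.

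\emph{Step 2: coefficients.} On $\mathcal O$ consider the linearly independent vector fields
\[
X_1=\partial_s,\qquad X_2=\partial_r-m(s)\partial_\theta,\qquad X_3=\partial_\theta .
\]
Choose radial cut-off functions $\chi_1,\chi_2\in C_c^\infty((-R,R)^2)$ with values in $[0,1]$, such that $\chi_1=1$ on $\mathbb D$ and $\chi_2=1$ near the support of $\chi_1$. Put
\[
\mathsf a=\frac{\chi_2}{c_0\rho}\big(X_1\otimes X_1+X_2\otimes X_2+\eps^2X_3\otimes X_3\big)+(1-\chi_2)\,\mathrm{Id},\qquad\mathsf b=\chi_2X_3,
\]
with $\mathsf a=\mathrm{Id}$ and $\mathsf b=0$ outside $\mathcal O$. The field $\mathsf b$ is divergence-free because $\rho\chi_2$ does not depend on $\theta$. So (a) and (b) hold. None of these objects depends on $\alpha$ or $T$.

The fields $X_j$ preserve the measure $ds\,dr\,d\theta$. Hence, for $v(s,r)$ vanishing outside the support of $\chi_1$,
\begin{equation}\label{eq:sep}
(A(\mu)-ik\mu)(ve^{ik\theta})=(A(\mu)^*+ik\mu)(ve^{ik\theta})=\frac{P_kv}{c_0\rho}\,e^{ik\theta}.
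\end{equation}

\emph{Step 3: the approximate zero.} Let $k=\lceil\log(1/\alpha)\rceil$, so that $e^{-k/2}\le\sqrt\alpha$, and $k\ge1/\eps$ for small $\alpha$. Define
\[
\varphi=\chi_1v_ke^{ik\theta},\qquad\psi=\chi_1\check v_ke^{ik\theta},
\]
extended by zero to $\Omega$. Their $L^2$ norms are bounded independently of $k$. We have
\[
P_k(\chi_1v_k)=\chi_1w_k-2\nabla\chi_1\cdot\nabla_kv_k-(\Delta\chi_1)v_k .
\]
Insert this in \eqref{eq:sep}. By \eqref{eq:tube}, the first term gives a function $Bh$ with $\|h\|\le C$. By Lemma \ref{lem:plane}(ii), the other two give a remainder $e$ with $\|e\|\le Ce^{-k}$. Since $\mathcal O\cap\Oo\subset\{s>1\}$, Lemma \ref{lem:plane}(i) gives $\|M\varphi\|\le C\sqrt\alpha$. By reflection, the same statements hold for $\psi$ with the two domains exchanged. Finally, Lemma \ref{lem:plane}(ii) and (iii) give, for small $\alpha$,
\[
|(\varphi,\psi)|=2\pi c_0\Big|\int\rho\,\chi_1^2\,v_k\overline{\check v_k}\Big|\ge ce^{-25\eps k}-Ce^{-2k}\ge c\,\alpha^{\eta/4}.
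\]
Thus Lemma \ref{lem:zero} applies with $\lambda=k$, $\kappa=c\alpha^{\eta/4}$, and $K$ independent of $\alpha$. It yields $N(1/2)\ge c\alpha^{-1/2+3\eta/4}$ for $T\ge C\alpha^{-1/2-3\eta/8}$. The constants are absorbed by decreasing $\alpha_0$. The forcing term \eqref{eq:pulse} takes values in the span of the real and imaginary parts of $\varphi$.
\end{proof}

\begin{remark}[Sharpness, and the two treatments of time]\label{rem:gap}
By Theorem \ref{th:upper}(i), the exponent $1/2$ cannot be increased. Suppose now that $\dist(\Ou,\Oo)>0$, and consider the problems of Theorem \ref{th:barrier} with the tolerance $\frac12\|f\|$. By Remark \ref{rem:norms}, a space-time basis needs $\alpha^{-1/2+\eta}$ elements. By Theorem \ref{th:space}(i), a spatial basis needs at most $C\log^{12}(2/\alpha)$ elements, and by Remark \ref{rem:steady} so does the steady problem. Theorem \ref{th:space}(ii) shows that such a space-time lower bound is possible only if $1+T\ge c\alpha^{-1/2+\eta}\log^{-12}(2/\alpha)$. So the exponent $1/2$ in the condition on the horizon is sharp as well.
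\end{remark}

\subsection{The dichotomy}

We say that $(\Ou,\Oo)$ is in \emph{general position} if the following conditions hold. The sets $\Sigma_u=\Omega\cap\partial\Ou$ and $\Sigma_o=\Omega\cap\partial\Oo$ are compact smooth hypersurfaces without boundary, possibly empty. Each domain lies locally on one side of its hypersurface. The two hypersurfaces are transversal wherever they meet.

\begin{theorem}\label{th:dich}
Let $n=3$ and let $(\Ou,\Oo)$ be in general position. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] The pair is shielded. For every family satisfying \textup{(a)} and \textup{(b)}, with any number $d$ of parameters, $N(\tau)\le C\log^d(1/(\alpha\tau))$ for all horizons and data.
\item[(ii)] The pair is bridged. For every $0<\eta<1/2$ there is a smooth one-parameter family satisfying \textup{(a)} and \textup{(b)} such that, for all small $\alpha$,
\[
\alpha^{-1/2+\eta}\le\sup_{T,f,y_d}N(1/2)\le C\alpha^{-1/2}.
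\]
\end{enumerate}
\end{theorem}

\begin{proof}
The estimates are those of Theorems \ref{th:upper} and \ref{th:barrier}, and they exclude each other. It remains to show that a pair with no bridge is shielded.

A transversal crossing gives a bridge, so $\Sigma_u\cap\Sigma_o=\emptyset$. Let $Z=\Omega\setminus(\overline{\Ou}\cup\overline{\Oo})$. No component of $Z$ has boundary points on both $\Sigma_u$ and $\Sigma_o$, since a path entering it across $\Sigma_u$ and leaving it across $\Sigma_o$ would be a bridge. Let $Z_u$ be the union of the components whose boundary meets $\Sigma_u$. Put
\[
E_u=Z_u\cup\big((\Ou\cup\Sigma_u)\setminus\Oo\big),\qquad
E_o=(Z\setminus Z_u)\cup\big((\Oo\cup\Sigma_o)\setminus\Ou\big).
\]
These sets partition $\Omega\setminus(\Ou\cap\Oo)$, and $E_u\cap\Oo=E_o\cap\Ou=\emptyset$.

Every point of $\overline\Omega$ has a neighborhood whose intersection with $\Omega$ lies in one of the four sets $\Ou,\Oo,E_u,E_o$. Away from $\Sigma_u\cup\Sigma_o$ this holds because the intersection can be taken connected. A point of $\Sigma_u$ lies either in $\Oo$ or in the interior of $E_u$. A point of $\Sigma_o$ lies either in $\Ou$ or in the interior of $E_o$. None of the four sets meets both members of any of the three pairs in \eqref{eq:shield}. Hence the three distances are bounded below by a Lebesgue number of this cover of $\overline\Omega$.
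\end{proof}

\subsection{The heat equation with one actuator}

We turn to controls of the form $u(t)f_1(x)$, proposed as an extension in \cite{SBR}. Here exact zeros exist, and no special diffusion is needed. The actuator below is a parabolic analogue of the classical non-radiating sources \cite{DW}.

\begin{theorem}\label{th:act}
Let $n\ge1$ and $A(\mu)=-\mu\Delta$, $\mu\in[1,2]$. Let $\sigma\in C_c^\infty(\Omega\setminus\overline{\Oo})$ be nonnegative and not identically zero. For every $\lambda\ge1$ outside a discrete set, the following holds. Let $U=\R$ and $Bu=uf_1$, where $f_1$ is $\sigma+\lambda^{-2}\Delta^2\sigma$ normalized in $H$. Take the data \eqref{eq:pulse} with $\varphi=(-\Delta+i\lambda)\sigma$. Then
\[
c\,\alpha^{-1/2}\le N(1/2)\le C\alpha^{-1/2}\qquad\text{for all }0<\alpha\le1\text{ and }T\ge C\alpha^{-1/2},
\]
with constants that may also depend on $\sigma$ and $\lambda$.
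\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:upper}(i). For the lower bound, note that $M\varphi=0$ and that $(-\Delta-i\lambda)\varphi=\Delta^2\sigma+\lambda^2\sigma$ is a nonzero multiple of $f_1$. Let $\psi\in Y$ solve $(-\Delta+i\lambda)\psi=\mathbf 1_{\Oo}$. Then
\[
((-\Delta-i\lambda)\varphi,\psi)=(\varphi,\mathbf 1_{\Oo})=0,
\]
so $B^*\psi=0$. In the same way $((-\Delta-i\lambda)\sigma,\psi)=0$, which gives $(\varphi,\psi)=2i\lambda(\sigma,\psi)$.

The number $(\sigma,\psi)$ is real-analytic in $\lambda\in\R$, and it is positive at $\lambda=0$ by the strong maximum principle. So it vanishes only on a discrete set. For all other $\lambda\ge1$, Lemma \ref{lem:zero} applies with $e=e'=0$, and with $K$ and $\kappa$ independent of $\alpha$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The assumption $\Ou=\Oo$ in \cite{SBR} does more than provide a convenient stability constant: it guarantees that a small space-time reduced space exists for every penalization and every horizon. Shielded domains keep this property up to logarithms. For bridged domains in three dimensions it fails in the worst case over smooth coefficients and data, and on long horizons the growth $\alpha^{-1/2}$ allowed by the general stability estimate is essentially attained. No better estimator, sampling strategy or projection can remove this loss, because it belongs to the solution set. For separated domains and data of finite spatial rank, it disappears if only the spatial variable is reduced.

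Several questions remain. Our construction for distributed control uses three dimensions and an anisotropic diffusion, and we do not know whether a power-law barrier occurs for distributed control in the plane, or with constant coefficients. For crossing boundaries we do not know whether a long horizon is necessary. Finally, the dichotomy does not cover boundary control, nor distinct domains whose boundaries overlap or touch tangentially inside $\Omega$.

\end{document}
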